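# Link-Independent Minimax Regret in Reinforcement Learning with Generalized Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang, Du and Krishnamurthy (2019) proved a regret bound of $\tilde O(K\kappa^{-1}H\sqrt{d^3T})$ for reinforcement learning with generalized linear value functions under optimistic closure. Here $d$ is the feature dimension, $H$ is the horizon, $T$ is the number of episodes, and the slope of the link lies in $[\kappa,K]$. Under the same assumptions we obtain regret
$$\tilde O\Big(\sigma\sqrt{dHT\min\{d,\ln A\}}\Big)$$
plus a lower-order term proportional to $T^{4/9}$, where $A$ is the number of actions and $\sigma^2\le 1/4$ is the largest variance of the return. The leading term does not depend on the link. A lower bound with step-dependent dynamics matches it up to logarithmic factors. The algorithm is not computationally efficient.

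## 1 Introduction

Generalized linear models are among the simplest nonlinear value function classes for which exploration can be analyzed. Wang et al. (2019) showed that optimistic value iteration has $\sqrt T$ regret with these models if the Bellman backup of each of its upper confidence functions is again a generalized linear model. They named this condition *optimistic closure*.

Sharper bounds have since been proved, but they leave three gaps in this setting. They pay the ratio $K/\kappa$ between the extreme slopes of the link, which can be arbitrarily large. They grow at least linearly in $d$, even with two actions. Finally, the bounds with the best dependence on $H$ need a model for conditional variances, which optimistic closure does not postulate.

We close all three gaps in the leading term. With polynomially many actions, that term improves on Wang et al. by a factor of order $(K/\kappa)\,d\sqrt H$. It improves by a factor of order $(K/\kappa)\sqrt{dH}$ on the best later bound we know under their assumptions. The gain is larger when returns have low variance.

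The starting point is that optimistic closure can be differentiated in the size of the bonus. This shows that the backup of *every* continuous, even, homogeneous function of the greedy feature lies in the tangent space of the model. A learner can therefore predict how well its data cover a policy, and can plan an experiment before seeing the noise in that experiment.

The improvement is statistical. Our algorithm searches over an exponentially large set, and the leading term dominates only when $T$ exceeds a polynomial in the other parameters.

## 2 Preliminaries

The MDP has a state space $\mathcal S$, a set of $A\ge2$ actions, a horizon $H$, and an initial distribution $\mu$. Given $(s_h,a_h)$, the pair $(r_h,s_{h+1})$ is drawn from an unknown law. We let this law depend on $h$, which includes the stationary model of Wang et al. Rewards are nonnegative and $\sum_h r_h\le1$ almost surely.

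We write $\mathbb E^\pi$ for expectation over a trajectory of $\pi$, $V^\pi$ for the expected return, and $V^\star=\max_\pi V^\pi$. The regret $\mathrm{Reg}(T)$ is the sum of $V^\star-V^\pi$ over the policies played in the first $T$ episodes. Let
$$\sigma^2=\sup_\pi \mathrm{Var}^\pi\Big(\sum_h r_h\Big)\le\min\{1/4,V^\star\}.$$
Norms without a subscript are Euclidean or operator norms, and $\|x\|_B=\sqrt{x^\top Bx}$.

### 2.1 Q-values and function approximation

The functions $V_h^\pi,V_h^\star,Q_h^\star$ have their usual meanings. The learner knows a feature map $\phi$ into the unit ball $\mathbb B_d$ and a link $f:[-1,1]\to[-1,1]$. Let $\mathcal X$ be the range of $\phi$, and write $x_h=\phi(s_h,a_h)$. We regard functions of $x=\phi(s,a)$ as functions of $(s,a)$. With $\Theta=\mathbb B_d$, define
$$q_\theta(x)=f(x^\top\theta),\qquad \psi_\theta(x)=f'(x^\top\theta)\,x,\qquad V_\theta(s)=\max_a q_\theta(\phi(s,a)),$$
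and let $\mathcal G=\{q_\theta:\theta\in\Theta\}$.

**Assumption 1.** The link is monotone, with $0<\kappa\le|f'|\le K$ and $|f''|\le M$ on $[-1,1]$.

The range of $f$ forces $\kappa\le1$.

### 2.2 The expressivity assumption

Let $P_hV(s,a)=\mathbb E[V(s_{h+1})\mid s_h=s,a_h=a]$ and
$$\mathcal T_hg(s,a)=\mathbb E\big[r_h+\max_{a'}g(s_{h+1},a')\mid s_h=s,a_h=a\big],$$
where the maximum is omitted if $h=H$. For a number $\Gamma>0$, let
$$\mathcal G_{\rm up}=\big\{x\mapsto\min\{1,\,q_\theta(x)+\rho\|x\|_B\}:\ \theta\in\Theta,\ 0\le\rho\le\Gamma,\ 0\preceq B\preceq I\big\}.$$

**Assumption 2 (optimistic closure).** $\mathcal T_hg\in\mathcal G$ for all $h\le H$ and $g\in\mathcal G_{\rm up}$.

The case $h=H$ says that the last mean reward belongs to $\mathcal G$. Wang et al. state their assumption for $h<H$ but use this case too, in their Fact 1. They need $\Gamma$ to be at least their bonus coefficient. For us any $\Gamma>0$ suffices.

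The following facts are proved in Appendix A.

**Fact 1.** $Q_h^\star=q_{\theta_h^\star}$ for some $\theta^\star_h\in\Theta$.

**Fact 2.** After a change of coordinates, we may assume that $f$ is increasing, $\mathcal X\subseteq\mathbb B_d$, $\Theta$ is a centered ellipsoid inside $\sqrt d\,\mathbb B_d$, and
$$\|w\|\le\sqrt d\,\sup_{x\in\mathcal X}|x^\top w|\qquad\text{for all }w\in\mathbb R^d.\tag{1}$$
Moreover, if $\theta$ is interior to $\Theta$ and $u,w\in\mathbb R^d$, then $x\mapsto q_{\theta+tw}(x)+t|x^\top u|$ belongs to $\mathcal G_{\rm up}$ for all small $t\ge0$.

We use these coordinates from now on.

### 2.3 Related work

The table gives leading terms, without logarithms and with returns scaled to $[0,1]$. In the fourth row, $\mathrm{Var}_T$ is the cumulative conditional variance of the values along the observed trajectories.

| Result | Assumption | Leading term |
|---|---|---|
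| Wang et al. (2019) | optimistic closure | $K\kappa^{-1}H\sqrt{d^3T}$ |
| Jin et al. (2021) | $\mathcal T_h\mathcal G\subseteq\mathcal G$ | $K\kappa^{-1}Hd\sqrt T$ |
| Agarwal et al. (2023), He et al. (2023) | linear MDP | $d\sqrt{HT}$ |
| Zhao et al. (2026) | linear MDP | $d\sqrt{H\,\mathrm{Var}_T}$ |
| Theorem 1 | optimistic closure | $\sigma\sqrt{dHT\min\{d,\ln A\}}$ |

The second row uses the eluder dimension bound of Russo and Van Roy (2013), and it applies under optimistic closure. Its linear case is due to Zanette et al. (2020). Agarwal et al. also treat nonlinear classes, assuming closure for the first and second moments of every bounded value function. The $d\sqrt{HT}$ lower bound of Zhou et al. (2021) uses exponentially many actions.

In bandits, independent samples give $\sqrt d$ rates for finite action sets (Auer, 2002; Chu et al., 2011; Li et al., 2017). Local linearization removes the worst-case slope for logistic bandits (Faury et al., 2020; Jun et al., 2021). Boudart et al. (2026) obtain related results for multinomial logistic transition models. We use both ideas, without a likelihood or a transition model.

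Several other ingredients are borrowed:

- Optimism over whole sequences of value functions comes from Jiang et al. (2017) and Zanette et al. (2020).
- Splitting the noise around a reference value and summing conditional variances follows Azar et al. (2017).
- Our estimator uses the optimal moment weighting of Hansen (1982). Online experimental design in linear MDPs was studied by Wagenmaker and Jamieson (2022).
- Golowich and Moitra (2024) differentiate linear Bellman completeness to evaluate linear policies. Proposition 1 extends that idea to a link and a bonus.
- Proposition 2 is a form of coverability (Xie et al., 2023), proved with a barycentric spanner (Awerbuch and Kleinberg, 2008).
- Lemma 9 is a version of the $\ell_1$ eluder argument of Liu et al. (2022), proved with online Lewis weights (cf. Cohen and Peng, 2015).

## 3 On optimistic closure

Among the features available at $s$ that maximize $x^\top\theta$, let $\phi_\theta(s)$ be the lexicographically largest. Let $\mathcal F$ be the space of continuous functions $F:\mathbb R^d\to\mathbb R$ with $F(tx)=|t|F(x)$ for all real $t$. Its members need not be convex or nonnegative.

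**Proposition 1.** Let $h<H$, $\theta\in\Theta$ and $\mathcal T_hq_\theta=q_{\bar\theta}$. For $F\in\mathcal F$ and $w\in\mathbb R^d$, put
$$U(s)=F(\phi_\theta(s))+\psi_\theta(\phi_\theta(s))^\top w.$$
Then there is a vector $\bar w$ such that $P_hU(s,a)=\psi_{\bar\theta}(\phi(s,a))^\top\bar w$ for all $(s,a)$.

*Proof.* Let $\mathcal L$ be the space of linear functions of $\phi(s,a)$. It is finite-dimensional, hence closed under pointwise limits. We must show that $P_hU/f'(\phi^\top\bar\theta)\in\mathcal L$.

First let $F(x)=|x^\top u|$ and let $\theta$ be interior. Put $g_t=q_{\theta+tw}+tF$. By Fact 2 and Assumption 2, for small $t>0$,
$$t^{-1}\big(f^{-1}(\mathcal T_hg_t)-f^{-1}(\mathcal T_hg_0)\big)\in\mathcal L.$$
The right derivative of $\max_ag_t(s,a)$ at $t=0$ is
$$Y_\theta(s)=\max\big\{F(x)+\psi_\theta(x)^\top w:\ x\text{ maximizes }x^\top\theta\text{ among the features at }s\big\}.$$
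The difference quotients are uniformly bounded. Dominated convergence and the chain rule give $P_hY_\theta/f'(\phi^\top\bar\theta)\in\mathcal L$.

Next let $\theta\in\Theta$ be arbitrary. For small $\epsilon>0$, the point
$$\theta^\epsilon=(1-\sqrt\epsilon)\big(\theta+(\epsilon,\epsilon^2,\dots,\epsilon^d)\big)$$
is interior. At each fixed state, its unique maximizing feature is $\phi_\theta(s)$ once $\epsilon$ is small enough. Thus $Y_{\theta^\epsilon}\to U$ pointwise and boundedly. Also $\mathcal T_hq_{\theta^\epsilon}\to\mathcal T_hq_\theta$. Passing to the limit proves the claim for $F(x)=|x^\top u|$.

Finally, the claim is linear in $(F,w)$ and is preserved by uniform limits of $F$ on $\mathbb B_d$. The cosine transform is injective: an even finite signed measure on the sphere that integrates every $|x^\top u|$ to zero is the zero measure (Schneider, 2014, Section 3.5). By the Hahn–Banach theorem, these functions span a dense subspace of the even continuous functions on the sphere. The claim therefore holds for all $F\in\mathcal F$. ∎

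A consequence is that one fixed measure controls all greedy policies.

**Proposition 2.** For each $h$ there is a measure $\nu_h$ on $\mathbb B_d$, of mass at most $2dAK/\kappa$, with the following property. If a policy $\pi$ selects the feature $\phi_\theta(s)$ at step $h$ for some $\theta\in\Theta$, then
$$\mathbb E^\pi F(x_h)\le\int F\,d\nu_h\qquad\text{for every nonnegative }F\in\mathcal F.$$

*Proof.* For $h=1$, sum the laws of $\phi(s_1,a)$ over $a$.

For $h>1$, choose features $x^i=\phi(s^i,a^i)$, $i\le d$, whose absolute determinant is at least half of the supremum. By Cramer's rule, every feature is a combination of these with coefficients in $[-2,2]$. Proposition 1, applied to $U=F\circ\phi_\theta\ge0$, gives for every $(s,a)$
$$P_{h-1}U(s,a)\le2K\sum_i|(x^i)^\top\bar w|\le\frac{2K}{\kappa}\sum_iP_{h-1}U(s^i,a^i).$$
Now $U(s')\le\sum_{a'}F(\phi(s',a'))$. So we may take $\nu_h$ to be $2K/\kappa$ times the sum, over $i$ and $a'$, of the laws of $\phi(s_h,a')$ given $(s_{h-1},a_{h-1})=(s^i,a^i)$. ∎

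## 4 Algorithm and main result

Fix $\delta\in(0,1/2)$ and set
$$\iota=\ln\frac{2T}{\delta},\qquad D=\frac{dH\iota(2+K+M)}{\kappa},$$
$$\beta=C_1\sqrt{\iota+\min\{d,\ln A\}},\qquad\gamma=D^{C_1},\qquad R_0=\lceil D^{C_0}\rceil.$$
Here $C_1$ is a large universal constant, and $C_0$ is a universal constant chosen large after $C_1$.

The algorithm runs in phases with scales $R=R_0,2R_0,4R_0,\dots$ A phase has $n=R^{18}$ rounds, divided into $N=R^5$ blocks of $m=R^{13}$ rounds. We put $\varepsilon=\beta/\sqrt n$. Each round contains a *design episode* and occasionally a *probe episode*. After the last round, the $n$ design policies are *replayed* to obtain independent data.

**Hypotheses.** Let $\Theta_0\subset\Theta$ be a $T^{-4}$-net of minimal size. A hypothesis is a sequence $\theta=(\theta_1,\dots,\theta_H)\in\Theta_0^H$. Its policy $\pi_\theta$ selects $\phi_{\theta_h}(s)$ at step $h$. With $V_{\theta_{H+1}}=0$, its temporal difference is
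$$\xi_h^\theta=q_{\theta_h}(x_h)-r_h-V_{\theta_{h+1}}(s_{h+1}).$$
Let $\Sigma_h=I+\sum x_hx_h^\top$, summed over the design and probe episodes of all earlier rounds, including those of earlier phases. Summing over the same episodes, call $\theta$ *plausible* if
$$\Big\|\sum x_h\xi_h^\theta\Big\|_{\Sigma_h^{-1}}\le\gamma\qquad\text{for all }h.\tag{2}$$
Let $\mathcal B_h=\{y:\|y\|\le2\sqrt d,\ \|y\|_{\Sigma_h}\le\gamma^2\}$. These sets shrink with time.

**The design.** Write $\theta_t$ for the hypothesis played in the design episode of round $t$, and $\pi_t=\pi_{\theta_t}$. Start each phase with $\Lambda_{h,1}=n^{-2}I$. For block $j$, put $Z_{h,j}(0)=0$ and otherwise
$$Z_{h,j}(x)=\min\Big\{1,\frac{R}{\|x\|_{\Lambda_{h,j}^{-1}}}\Big\}\frac{\Lambda_{h,j}^{-1/2}x}{\|x\|_{\Lambda_{h,j}^{-1}}}.$$
At the end of the block, sum over its design episodes to form
$$G_{h,j}=\frac1m\sum_tZ_{h,j}(x_h)\,\psi_{\theta_{t,h}}(x_h)^\top\Lambda_{h,j}^{-1/2},\qquad S_{h,j}=R^{-2}I+\frac1m\sum_t(\xi_h^{\theta_t})^2Z_{h,j}(x_h)Z_{h,j}(x_h)^\top.\tag{3}$$
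Both matrices are symmetric and positive semidefinite. Update
$$\Lambda_{h,j+1}=\Lambda_{h,j}+\frac1N\Lambda_{h,j}^{1/2}G_{h,j}S_{h,j}^{-1}G_{h,j}\Lambda_{h,j}^{1/2}.\tag{4}$$
Write $\Lambda_h=\Lambda_{h,N+1}$ and $\Psi_{h,j}=\Lambda_{h,j}^{1/2}G_{h,j}S_{h,j}^{-1}Z_{h,j}$.

**The replay.** Let $\tilde{\mathbb E}$ be the empirical average over the $n$ replayed episodes. Inside this average, $t$ is the index of the replayed policy and $j=\lceil t/m\rceil$. Define
$$\hat v_h^\theta=\Lambda_h^{-1}\tilde{\mathbb E}\big[\Psi_{h,j}(x_h)\xi_h^\theta\big],\qquad b_h^\theta(x)=|x^\top\hat v_h^\theta|+\varepsilon\|x\|_{\Lambda_h^{-1}}.\tag{5}$$
The width $b_h^\theta$ will bound the Bellman error of $\theta$ before the link is applied. The phase *retains* $\theta$ if, for all $h$,
$$\|\hat v_h^\theta\|_{\Lambda_h}+\tilde{\mathbb E}\big[|q_{\theta_h}-q_{\theta_{t,h}}|(x_h)+|V_{\theta_h}-V_{\theta_{t,h}}|(s_h)\big]\le R^{-8}.\tag{6}$$

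**Certificates.** Given $\theta$ and costs $c_1,\dots,c_H$, a *certificate* is a sequence of vectors $w_1,\dots,w_H$. It predicts that the cost-to-go of $\pi_\theta$ is
$$U_h(s)=c_h(x)+\psi_{\theta_h}(x)^\top w_h\quad\text{with }x=\phi_{\theta_h}(s),\qquad U_{H+1}=0.\tag{7}$$
We test certificates on one of two *streams*, each with a budget $L$. The design stream consists of the earlier design episodes of the current phase and has $L=R^{15}$. The probe stream consists of the earlier probes of the phase and has $L=\gamma R^8$. A certificate is *valid* on a stream if, for all $h$ and with sums over that stream,
$$\|w_h\|\le8D,\qquad\sum\big(|x_h^\top w_h|+|U_h(s_h)|\big)\le L,\tag{8}$$
$$\sup_{\|u\|\le n^2}\Big|\sum\mathrm{clip}(x_h^\top u)\big(\psi_{\theta_h}(x_h)^\top w_h-U_{h+1}(s_{h+1})\big)\Big|\le\gamma\sqrt L.\tag{9}$$
Here $\mathrm{clip}$ is the projection onto $[-1,1]$.

**The score.** For $\vartheta\in\Theta$, a vector $y$, and a nonnegative $b\in\mathcal F$, define the cost
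$$\ell(x;\vartheta,y,b)=\psi_\vartheta(x)^\top y-K\big(|x^\top y|-b(x)\big)_+.\tag{10}$$
It is nondecreasing and $K$-Lipschitz in $b(x)$, and
$$\ell\le f'(x^\top\vartheta)\min\{|x^\top y|,b(x)\},\qquad|\ell|\le2K|x^\top y|.\tag{11}$$
Let $\hat\mu_t$ denote averaging over the initial states of the design stream in round $t$, with $\hat\mu_1=0$. Define a bonus and a penalty by
$$\mathrm{Bon}(\theta)=\sup_y\sup_w\hat\mu_tU_1\quad\text{for the costs }c_h=\ell\big(\cdot\,;\theta_h,y_h,2\varepsilon\|\cdot\|_{\Lambda_{h,j}^{-1}}\big),$$
$$\mathrm{Pen}(\theta)=\sup_y\inf_w\hat\mu_tU_1\quad\text{for the costs }c_h=\ell\big(\cdot\,;\theta_h,y_h,b_h^\theta\big).$$
In both lines $y$ ranges over $\prod_h\mathcal B_h$, and $w$ ranges over certificates valid on the design stream, with $\inf\emptyset=+\infty$. The width $b_h^\theta$ comes from the previous phase. In the first phase we put $\mathrm{Pen}=0$. The score of $\theta$ is
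$$\hat\mu_tV_{\theta_1}-\mathrm{Pen}(\theta)+2^{11}\,\mathrm{Bon}(\theta).\tag{12}$$

> **Algorithm 1.** For $R=R_0,2R_0,\dots$, until $T$ episodes have been played:
>
> 1. For rounds $t=1,\dots,n$:
>    - *Design.* Choose $\theta_t$ to maximize (12) among the hypotheses that are plausible and, after the first phase, retained by the previous phase. Play $\pi_t$.
>    - *Probe.* With probability $R^{-10}$, play one more episode. Draw $h$ uniformly from $\{1,\dots,H\}$ and follow $\pi_t$ until $s_h$ is observed. Maximize $U_h(s_h)$ over plausible $\theta$ and certificates for the costs $c_i=\|\cdot\|_{\Sigma_i^{-1}}$ that are valid on the probe stream. Follow the maximizing $\pi_\theta$ from then on.
>    - Add the round's episodes to the data. If the block has ended, apply (3) and (4).
> 2. *Replay.* Play each of $\pi_1,\dots,\pi_n$ once more, and compute (5) and (6).
>
> If a maximization has no feasible point, use any hypothesis.

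### 4.1 Main result

**Theorem 1.** There is a universal constant $C$ such that, under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Reg}(T)\le C\sigma\sqrt{dHT\,\iota\,\big(\iota+\min\{d,\ln A\}\big)}+D^C\,T^{4/9}.$$

The algorithm needs neither $\sigma$ nor $\Gamma$. Since $\sigma\le1/2$ and $D^CT^{4/9}\le\sqrt T+D^{9C}$, we obtain a worst-case form.

**Corollary 1.** With probability at least $1-\delta$,
$$\mathrm{Reg}(T)\le\tilde O\Big(\sqrt{dHT\min\{d,\ln A\}}\Big)+\mathrm{poly}\big(d,H,K,M,\kappa^{-1},\ln(T/\delta)\big),$$
where $\tilde O$ hides only universal constants and powers of $\ln(T/\delta)$.

Up to logarithms, the leading term of Theorem 1 cannot be improved over this class of problems.

**Theorem 2.** Let $d,A\ge2$, $0<\sigma_0\le1/2$ and $T\ge d^3H^3/\sigma_0^2$. For every algorithm there is an MDP with $\sigma\le\sigma_0$, satisfying Assumptions 1 and 2 with the identity link and every $\Gamma$, on which
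$$\mathbb E\,\mathrm{Reg}(T)\ge c\,\sigma_0\sqrt{dHT\min\{d,\ln A\}}.$$
Here $c>0$ is universal.

Thus, to leading order and up to logarithms, no link satisfying Assumption 1 is harder than the identity. The MDPs in Theorem 2 have step-dependent dynamics. We do not claim that the factor $\sqrt H$ is necessary for stationary dynamics.

## 5 Proof sketch

We state three lemmas and derive Theorem 1 from them. Appendix B proves that they hold together with probability at least $1-\delta$.

We may assume $T\ge R_0^{18}$, since otherwise $\mathrm{Reg}(T)\le T$ proves the theorem. We may also run the last phase to completion. Then $D\le T$, and every phase has $n\le2^{18}T\le T^2$.

In the analysis, $C$ denotes universal constants that do not depend on $C_0$, and **$a\lesssim b$ means $a\le D^Cb$**. Since $R\ge D^{C_0}$, a bound $a\lesssim b/\sqrt R$ implies $a\le b/4$ when $C_0$ is large.

For a hypothesis $\theta$, define $\bar\theta_h\in\Theta$ by $q_{\bar\theta_h}=\mathcal T_hq_{\theta_{h+1}}$, and put
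$$v_h^\theta=\theta_h-\bar\theta_h,\qquad e_h^\theta=q_{\theta_h}-q_{\bar\theta_h}.$$
Thus $e_h^\theta(x_h)=\mathbb E[\xi_h^\theta\mid s_h,a_h]$. Let $\theta^\circ_h$ be a point of $\Theta_0$ nearest to $\theta_h^\star$, and write $\pi^\circ=\pi_{\theta^\circ}$.

Within a phase, let $\bar{\mathbb E}=\frac1n\sum_t\mathbb E^{\pi_t}$. Here only the trajectory is integrated, and the integrand may depend on $t$ and $j=\lceil t/m\rceil$. We track three quantities:
$$\Delta=V^\star-\frac1n\sum_tV^{\pi_t},\qquad\omega=\bar{\mathbb E}\sum_hf'(x_h^\top\theta_{t,h})\min\big\{\|x_h\|_{\Lambda_{h,j}^{-1}},R\big\},$$
$$W=\sup_{y\in\prod_h\mathcal B_h}\mathbb E^{\pi^\circ}\sum_h\ell\big(x_h;\theta_h^\circ,y_h,2\varepsilon\|\cdot\|_{\Lambda_h^{-1}}\big)\ \ge0.$$
In $W$, the sets $\mathcal B_h$ are those at the end of the phase. This quantity measures the uncertainty that the replay leaves along $\pi^\circ$.

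Call a phase *successful* if it retains $\theta^\circ$ and there are functions $\Phi_h\ge0$ with the following two properties. First, $\mathbb E^{\pi_\theta}\Phi_h(x_h)\le1/n$ for every hypothesis $\theta$. Second, for every retained $\theta$, every $h$ and every $x$,
$$|x^\top v_h^\theta|\le b_h^\theta(x)+\Phi_h(x),\qquad b_h^{\theta^\circ}(x)\le2\varepsilon\|x\|_{\Lambda_h^{-1}}+\Phi_h(x),\qquad\mathbb E_\mu|V_{\theta_1}-V_{\theta_1^\circ}|\le4R^{-8}.\tag{13}$$
Call a phase *regular* if it is the first phase or follows a successful one.

**Regret decomposition.** The penalty pays for the Bellman error of the chosen hypothesis. The bonus makes the new design cover $\pi^\circ$.

**Lemma 1.** In the first phase, $\Delta+2^{11}W\lesssim R^{-9}$. In any other regular phase, with $W^-$ the previous value of $W$,
$$\Delta+2^{11}W\le W^-+2^{12}\varepsilon\omega+D^CR^{-10}.$$

The cost (10) is what removes $K/\kappa$. The natural width $f'(x^\top\vartheta)b(x)$ is not homogeneous, so Proposition 1 does not cover it. The cost (10) is covered and never exceeds that width. It also equals the linearized Bellman error when $y=v_h^\theta$ and $|x^\top y|\le b(x)$.

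**Deviation analysis.** The replay estimates every $v_h^\theta$ with the same leading noise vector. In a fixed direction, this vector concentrates without a factor $\sqrt d$. Proposition 2 shows that the exceptional directions carry negligible weight under every greedy policy, including one chosen after seeing the noise.

**Lemma 2.** A regular phase with $\Delta\le R^{-17/2}$ is successful.

**Potential argument.** The update (4) uses only block averages of squared temporal differences, so it needs no model of the conditional variance.

**Lemma 3.** In a regular phase, $\omega\le C\sigma\sqrt{dH\iota}+D^C/R$.

**Completing the proof of Theorem 1.** Put $u=\Delta+2^{11}W$ and $a=\sigma\beta\sqrt{dH\iota}$. By Lemmas 1 and 3 there is a fixed $C$ such that $u\le D^CR_0^{-9}$ in the first phase, and
$$u\le2^{-11}u^-+CaR^{-9}+D^CR^{-10}$$
in each later regular phase, where $u^-$ is the previous value of $u$. We claim that every phase is regular and satisfies
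$$u\le2CaR^{-9}+2D^CR_0R^{-10}.$$
The first phase satisfies this bound. Whenever the bound holds in a regular phase, it gives $\Delta\lesssim R^{-9}$ because $R_0\le R$, so Lemma 2 makes the next phase regular. As $R$ doubles, the recursion then gives the bound for the next phase.

The design and replay episodes of a phase have total regret $2n\Delta$. There are at most $2R^8$ probes (Appendix B). The last scale is at most $2T^{1/18}$. Summing the geometric series gives regret $O(a\sqrt T+D^CR_0T^{4/9})$, which is the stated bound. ∎

## 6 Discussion

Under optimistic closure with step-dependent dynamics, the minimax regret for large $T$ is $\sigma\sqrt{dHT\min\{d,\ln A\}}$ up to logarithms. The link enters our upper bound only through a lower-order term.

The main open question is whether this rate can be attained in polynomial time. Fan (2026) gives a polynomial-time algorithm for finding a near-optimal policy under linear Bellman completeness, but our score optimizes over nonconvex constraints and we do not know how to compute it efficiently. We have also made no attempt to optimize the term $D^CT^{4/9}$.

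## Appendix A. Proofs of basic results

*Proof of Fact 1.* We have $\mathcal G\subseteq\mathcal G_{\rm up}$ and $Q_h^\star=\mathcal T_hQ_{h+1}^\star$. Apply Assumption 2 backward from $h=H$. ∎

*Proof of Fact 2.* If $f$ is decreasing, replace $f(z)$ by $f(-z)$ and $\theta$ by $-\theta$. Restrict to the span of $\mathcal X$, which can only reduce $d$.

By John's theorem, some invertible linear map $J$ sends the closed convex hull of $\pm\mathcal X$ to a body between $d^{-1/2}\mathbb B_d$ and $\mathbb B_d$. Replace $x$ by $Jx$ and $\theta$ by $J^{-\top}\theta$, keeping $\mathcal G$ and $\mathcal G_{\rm up}$ as the same classes of functions of $(s,a)$. This gives (1), and hence $\|\theta\|\le\sqrt d$ on $\Theta$.

For interior $\theta$ we have $\sup_xq_\theta(x)<f(1)\le1$, so the truncation at $1$ is inactive for small $t$. In the original coordinates, $t|x^\top u|$ is a rank-one bonus whose coefficient is at most $\Gamma$ for small $t$. ∎

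## Appendix B. Proof of Theorem 1

It remains to prove Lemmas 1–3. We use Lemmas 7–9 of Appendix D. Every concentration bound is invoked with failure probability $\delta T^{-C}$, small enough for a union bound over phases, blocks, steps and matrix entries. Note that $\ln|\Theta_0|=O(d\iota)$. By Lemma 7, each phase has at most $2R^8$ probes.

Telescoping along a trajectory gives
$$V_{\theta_h}(s)-V_h^{\pi_\theta}(s)=\mathbb E^{\pi_\theta}\Big[\sum_{i\ge h}e_i^\theta(x_i)\,\Big|\,s_h=s\Big].\tag{14}$$
The choice of $\theta^\circ$ and (1) give
$$|q_{\theta_h^\circ}-Q_h^\star|\le KT^{-4},\qquad|e_h^{\theta^\circ}|\le2KT^{-4},\qquad\|v_h^{\theta^\circ}\|\lesssim n^{-2}.\tag{15}$$

For either stream, let $\Upsilon_{h,t}$ be the matrix of Lemma 9 built from its step-$h$ features before round $t$. Let $\Sigma_{h,t}$ be the value of $\Sigma_h$ in that round, and put
$$\chi_{h,t}(x)=\|x\|_{\Sigma_{h,t}^{-1}}^2+\|x\|_{\Upsilon_{h,t}^{-1}}\le2.$$
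The matrix $\Sigma_{h,t}$ dominates the regularized Gram matrix of the stream. So Lemmas 8 and 9 bound the realized sum of $\chi_{h,t}(x_h)$ over the stream by $O(d\iota)$. By Lemma 7,
$$\sum_{t\le n}\mathbb E_t\sum_h\chi_{h,t}(x_h)\lesssim1.\tag{16}$$
Here $\mathbb E_t$ conditions on the history before round $t$, and the summand is zero when that round adds no episode to the stream.

### B.1 Plausible hypotheses

**Lemma 4.** The hypothesis $\theta^\circ$ is always plausible. Every plausible $\theta$ has $v_h^\theta\in\mathcal B_h$ for all $h$. In a regular phase,
$$\bar{\mathbb E}\sum_h|e_h^{\theta_t}(x_h)|\lesssim R^{-9},\qquad\bar{\mathbb E}\,|V_{\theta_{t,h}}-V_h^{\pi_t}|(s_h)\lesssim R^{-9}.\tag{17}$$

*Proof.* The variables $\xi_h^\theta-e_h^\theta(x_h)$ are bounded martingale differences, and they depend on $\theta$ only through $\theta_{h+1}$. Lemma 8 and a union bound give
$$\Big\|\sum x_h\big(\xi_h^\theta-e_h^\theta(x_h)\big)\Big\|_{\Sigma_h^{-1}}\le C\sqrt{d\iota}\le\gamma/2.$$
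Together with (15), this shows that $\theta^\circ$ satisfies (2).

If $\theta$ is plausible, then $\|\sum x_he_h^\theta(x_h)\|_{\Sigma_h^{-1}}\le2\gamma$. Taking the inner product with $v=v_h^\theta$ gives $\kappa\sum(x_h^\top v)^2\le2\gamma\|v\|_{\Sigma_h}$. Since $\|v\|\le2\sqrt d$, it follows that
$$\|v\|_{\Sigma_h}\le\|v\|+2\gamma/\kappa\le\gamma^2.$$

In a regular phase $\theta^\circ$ is feasible, so each $\theta_t$ is plausible and $|e_h^{\theta_t}(x)|\lesssim\|x\|_{\Sigma_{h,t}^{-1}}$. Now (16), Cauchy–Schwarz and (14) give (17). ∎

### B.2 Certificates

The algorithm uses two kinds of cost:

- $\|x\|_B$ with $0\preceq B\preceq I$;
- $\ell(x;\theta_h,y,b)$ with $\|y\|\le2\sqrt d$ and $b(x)=|x^\top z|+\|x\|_B$, where $\|z\|\le n$ and $\|B\|\le n^2$.

The bounds on $z$ and $B$ follow from (6) and $\Lambda_{h,j}\succeq n^{-2}I$. All these costs are bounded by $\bar c=\max\{1,4K\sqrt d\}$.

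Consider the functions $U_h$ in (7) with such costs and with $\|w_h\|\le8D$. They are bounded by a power of $D$ that does not depend on $C_1$. For fixed $\theta_h\in\Theta_0$, they are Lipschitz in $(w_h,y,z)$ and $1/2$-Hölder in $B$. Their log covering number at scale $T^{-3}$ is therefore $O(d^2\iota)$. The same holds after multiplication by $\mathrm{clip}(x^\top u)$ with $\|u\|\le n^2$.

Thus, for $C_1$ large, Lemma 7 gives the following on both streams, simultaneously for all rounds, hypotheses, costs, vectors $u$, and certificates satisfying (8):
$$\Big|\sum\mathrm{clip}(x_h^\top u)\big(U_{h+1}(s_{h+1})-P_hU_{h+1}(s_h,a_h)\big)\Big|\le\frac{\gamma\sqrt L}2,\qquad\Big|\sum\big(U_1(s_1)-\mathbb E_\mu U_1\big)\Big|\le\frac{\gamma\sqrt L}2.\tag{18}$$

**Lemma 5.** If $\theta$ is plausible in round $t$ and a certificate is valid on a stream with budget $L$, then
$$\Big|U_h(s)-\mathbb E^{\pi_\theta}\Big[\sum_{i\ge h}c_i(x_i)\,\Big|\,s_h=s\Big]\Big|\lesssim\sqrt L\ \mathbb E^{\pi_\theta}\Big[\sum_{i\ge h}\chi_{i,t}(x_i)\,\Big|\,s_h=s\Big].$$

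*Proof.* Each cost $c_i$ is the sum of a member of $\mathcal F$ and a function $\psi_{\theta_i}(x)^\top y$. Proposition 1 gives $P_hU_{h+1}=\psi_{\bar\theta_h}^\top\bar w_h$, where $\bar w_H=0$. By (1), $\|\bar w_h\|\lesssim1$.

Put $z=w_h-\bar w_h$ and $v=v_h^\theta$. The one-step error of the certificate is
$$\psi_{\theta_h}(x)^\top w_h-P_hU_{h+1}=f'(x^\top\bar\theta_h)\,x^\top z+\rho(x),\qquad|\rho(x)|\le M|x^\top v|\,|x^\top w_h|.\tag{19}$$
By telescoping, it suffices to show that both terms on the right are $\lesssim\sqrt L\chi_{h,t}(x)$ in absolute value.

On the stream, Cauchy–Schwarz, Lemma 4 and (8) give
$$\sum|\rho(x_h)|\le M\|v\|_{\Sigma_h}\sqrt{\|w_h\|L}\lesssim\sqrt L.$$
Use (9) and (18) with $u=nz$. Since $a\,\mathrm{clip}(na)\ge(|a|-1/n)_+$ and the stream has at most $n$ episodes, we obtain $\sum|x_h^\top z|\lesssim\sqrt L$. Lemma 9 now gives
$$|x^\top z|\lesssim\sqrt L\,\|x\|_{\Upsilon_{h,t}^{-1}}\qquad\text{for all }x.$$

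Lemma 9 and (8) also give $(x^\top w_h)^2\lesssim|x^\top w_h|\lesssim L\|x\|_{\Upsilon_{h,t}^{-1}}$ for $x\in\mathcal X$. Therefore
$$|\rho(x)|\lesssim\sqrt L\,(x^\top v)^2+(x^\top w_h)^2/\sqrt L\lesssim\sqrt L\,\chi_{h,t}(x).\qquad∎$$

The design budget $L=R^{15}$ is much smaller than $n$, which makes certificate errors a lower-order term. The probes ensure that $\theta^\circ$ can meet this budget.

**Lemma 6.** In every round of a regular phase, and for every cost sequence that the algorithm considers for $\theta^\circ$, there is a certificate that is valid on the corresponding stream and whose predictions $U_h^\circ$ are within $1/n$ of the true cost-to-go of $\pi^\circ$.

*Proof.* Set $w_H^\circ=0$. Going backward, let $w_h^\circ$ be the vector that Proposition 1 assigns to $U_{h+1}^\circ$. Then
$$\psi_{\theta_h^\circ}(x)^\top w_h^\circ=\frac{f'(x^\top\theta_h^\circ)}{f'(x^\top\bar\theta_h^\circ)}\,P_hU_{h+1}^\circ.$$
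By (15), the ratio differs from $1$ by $\lesssim n^{-2}$. Induction gives $|U_h^\circ|\le2H\bar c$, and (1) gives $\|w_h^\circ\|\le2\sqrt dH\bar c/\kappa\le8D$. The one-step errors are $\lesssim n^{-2}$, which proves the accuracy claim.

By (18), condition (9) holds whenever (8) does. On the probe stream, (8) holds for large $C_1$ because there are at most $2R^8$ probes. It remains to check the sum in (8) on the design stream.

Define
$$Y_{h,t}(s)=\mathbb E^{\pi^\circ}\Big[\sum_{i\ge h}\|x_i\|_{\Sigma_{i,t}^{-1}}\,\Big|\,s_h=s\Big].$$
Suppose a probe in round $t$ switches policy at step $h$. The pair $(\theta^\circ,w^\circ)$ is feasible for it, so the maximizing certificate has $U_h(s_h)\ge Y_{h,t}(s_h)-1/n$. Apply Lemma 5 on the probe stream, using $\sqrt L\lesssim R^4$ and $\|x\|_{\Sigma_{i,t}^{-1}}\le R^{-4}+R^4\chi_{i,t}(x)$. This gives
$$Y_{h,t}(s_h)\lesssim R^{-4}+R^4\,\mathbb E\Big[\sum_{i\ge h}\chi_{i,t}(x_i)\,\Big|\,s_h\Big],$$
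where the expectation is over the rest of the probe.

A probe switching at $h$ occurs with probability $R^{-10}/H$, and its state $s_h$ has the law induced by $\pi_t$. Averaging, summing over rounds and using (16), we get
$$\frac{R^{-10}}H\sum_{t,h}\mathbb E^{\pi_t}Y_{h,t}(s_h)\lesssim R^4.$$
By Lemma 7, the realized sums of $Y_{h,t}(s_h)$ and of $P_hY_{h+1,t}(s_h,a_h)$ over the design episodes are therefore $\lesssim R^{14}$.

Now take a cost from the score in round $t$, and an earlier round $\tau$. By (11) and the monotonicity of $\Sigma_i$, we have $|c_i(x)|\lesssim\|x\|_{\Sigma_{i,\tau}^{-1}}$. Hence
$$|U_h^\circ|\lesssim Y_{h,\tau}+1/n,\qquad|x^\top w_h^\circ|\lesssim P_hY_{h+1,\tau}+1/n.$$
Summing over $\tau<t$ shows that the sum in (8) is $\lesssim R^{14}$, and so it is at most $R^{15}$. ∎

### B.3 Proof of Lemma 1

On the design stream, put
$$\mathcal E_t=D^CR^{15/2}\Big(\frac1t+\mathbb E^{\pi_t}\sum_h\chi_{h,t}(x_h)\Big).$$
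By Lemma 5 and (18), for every valid certificate of $\theta_t$, the number $\hat\mu_tU_1$ is within $\mathcal E_t$ of the expected total cost of $\pi_t$. The same holds for the certificates of Lemma 6 and the policy $\pi^\circ$. By (16), $\sum_t\mathcal E_t\lesssim R^{15/2}$.

Let
$$\alpha_t=\big|(\hat\mu_t-\mathbb E_\mu)(V_{\theta_{t,1}}-V_{\theta_1^\circ})\big|+KT^{-4}.$$
The hypothesis $\theta^\circ$ is feasible and has a finite score. Comparing its score with that of $\theta_t$, and using (14) and (15), gives
$$V^\star-V^{\pi_t}+2^{11}\mathrm{Bon}(\theta^\circ)\le\mathrm{Pen}(\theta^\circ)+\Big[\mathbb E^{\pi_t}\sum_he_h^{\theta_t}(x_h)-\mathrm{Pen}(\theta_t)\Big]+2^{11}\mathrm{Bon}(\theta_t)+\alpha_t.\tag{20}$$

*The bonuses.* The current set $\mathcal B_h$ contains the final one, and $\Lambda_{h,j}\preceq\Lambda_h$. So Lemma 6 gives $\mathrm{Bon}(\theta^\circ)\ge W-\mathcal E_t$. By (11),
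$$\mathrm{Bon}(\theta_t)\le\mathcal E_t+\mathbb E^{\pi_t}\sum_hf'(x_h^\top\theta_{t,h})\min\big\{2\varepsilon\|x_h\|_{\Lambda_{h,j}^{-1}},\ \gamma^2\|x_h\|_{\Sigma_{h,t}^{-1}}\big\}.\tag{21}$$

*The first phase.* The second entry of the minimum and (16) give $\sum_t\mathrm{Bon}(\theta_t)\lesssim R^9$. Lemma 7 gives $\sum_t\alpha_t\lesssim R^9$. The penalties vanish, so (17) and (20) prove the first claim.

From now on the previous phase is successful, and $\Phi_h$ denotes its functions.

*The bonus of $\theta_t$.* For $a,z\ge0$,
$$\min\{2\varepsilon a,z\}\le2\varepsilon\min\{a,R\}+\frac{z^2}{2\varepsilon R}.$$
Since $1/(\varepsilon R)\le R^8$, (21) and (16) give $\sum_t\mathrm{Bon}(\theta_t)\le2n\varepsilon\omega+D^CR^8$.

*The penalty of $\theta^\circ$.* The current $\mathcal B_h$ is contained in the set that defines $W^-$. The cost is nondecreasing and $K$-Lipschitz in the width. So the second bound in (13) and Lemma 6 give
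$$\mathrm{Pen}(\theta^\circ)\le W^-+\mathcal E_t+D^C/n.$$

*The penalty of $\theta_t$.* By Lemma 4 we may take $y_h=v_h^{\theta_t}$ in its definition. Taylor's theorem and the first bound in (13) give
$$\ell\big(x;\theta_{t,h},v_h^{\theta_t},b_h^{\theta_t}\big)\ge e_h^{\theta_t}(x)-M(x^\top v_h^{\theta_t})^2-K\Phi_h(x).$$
The square is $\lesssim\chi_{h,t}(x)$. By (16), the bracket in (20) therefore sums over $t$ to at most $\sum_t\mathcal E_t+D^C$.

*The initial state.* The third bound in (13) and Lemma 7 give $\alpha_t\lesssim R^{-4}/\sqrt t+1/t$. Hence $\sum_t\alpha_t\lesssim R^5$.

Summing (20) and dividing by $n=R^{18}$ proves the second claim. ∎

### B.4 Proof of Lemma 3

Fix $h$ and suppress it. Let $\bar G_j$ and $\bar S_j$ be the two averages in (3) with each summand replaced by its expectation under $\pi_t$, and with $R^{-2}I$ omitted.

The function $Z_j$ is determined before block $j$, and
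$$\|Z_j(x)\|\le1,\qquad\|Z_j(x)\|\,\|x\|_{\Lambda_j^{-1}}=\min\{\|x\|_{\Lambda_j^{-1}},R\}.$$
The summands in (3) thus have norms at most $KR$ and $9$, respectively. Lemma 7 gives
$$\|G_j-\bar G_j\|\lesssim R^{-11/2},\qquad\bar S_j\preceq S_j\preceq\bar S_j+2R^{-2}I.\tag{22}$$

Since $\Lambda_j^{1/2}G_j$ is an average of matrices $\psi_{\theta_{t,h}}(x)Z_j(x)^\top$, its norm is at most $K$. By (4),
$$n^{-2}I\preceq\Lambda\preceq(1+K^2R^2)I.\tag{23}$$
Also $\|G_jS_j^{-1}G_j\|\le K^2R^4\le N$. Using $\ln(1+z)\ge z/2$ on $[0,1]$, we get
$$\frac1N\sum_j\operatorname{tr}(G_jS_j^{-1}G_j)\le2\ln\frac{\det\Lambda_{N+1}}{\det\Lambda_1}\le Cd\iota.\tag{24}$$

Along a trajectory of $\pi_t$, the variables $V_h^{\pi_t}(s_h)-r_h-V_{h+1}^{\pi_t}(s_{h+1})$ are martingale differences. They sum to $V_1^{\pi_t}(s_1)-\sum_hr_h$, so their expected squares sum to at most $\sigma^2$. Each differs from $\xi_h^{\theta_t}$ by at most $4$, and by (17) the $\bar{\mathbb E}$-mean of the absolute difference is $\lesssim R^{-9}$. Hence $\bar{\mathbb E}\sum_h(\xi_h^{\theta_t})^2\le2\sigma^2+D^CR^{-9}$, and (22) gives
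$$\frac1N\sum_{h,j}\operatorname{tr}S_{h,j}\le2\sigma^2+D^CR^{-2}.\tag{25}$$

Finally, $\omega=\frac1N\sum_{h,j}\operatorname{tr}\bar G_{h,j}$, and $(\operatorname{tr}G)^2\le\operatorname{tr}(GS^{-1}G)\operatorname{tr}S$ for symmetric $G$ and positive definite $S$. Cauchy–Schwarz with (22), (24) and (25) proves the lemma. ∎

### B.5 Proof of Lemma 2

Condition on the history before the replay, and suppose that (17), (22) and $\Delta\le R^{-17/2}$ hold. The replayed episodes are now independent. Fix $h$ and suppress it on the matrices, on $\Psi_j$, and on $x=x_h$.

Since $\Lambda_j\preceq\Lambda$ and $\|G_jS_j^{-1}\|\le KR^3$,
$$\|\Psi_j(x)\|_{\Lambda^{-1}}\le KR^3,\qquad\|\Psi_j(x)\|_{\Lambda^{-1}}\|x\|_{\Lambda^{-1}}\le KR^4.\tag{26}$$

*Step 1: the leading noise.* Let
$$\zeta=\Lambda^{-1}\tilde{\mathbb E}\big[\Psi_j(x)\big(\xi_h^{\theta_t}-e_h^{\theta_t}(x)\big)\big].$$
By $\bar S_j\preceq S_j$ and (4), we have $\bar{\mathbb E}[(\xi_h^{\theta_t})^2\Psi_j\Psi_j^\top]\preceq\Lambda$. So for a fixed vector $y$, the variable $y^\top\zeta$ is a sum of independent centered terms with total variance at most $\|y\|_{\Lambda^{-1}}^2/n$. By (26), each term is $\lesssim R^3\|y\|_{\Lambda^{-1}}/n$ in absolute value. Freedman's inequality gives
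$$\Pr\big(|y^\top\zeta|>z\|y\|_{\Lambda^{-1}}/\sqrt n\big)\le2e^{-z^2/4},\qquad0\le z\le R.\tag{27}$$
A union bound over a $1/2$-net of the sphere gives
$$\|\zeta\|_\Lambda\le C\sqrt{(d+\iota)/n},\tag{28}$$
with $C$ independent of $C_1$. Define
$$\Phi_h(y)=\big(|y^\top\zeta|-\tfrac\varepsilon2\|y\|_{\Lambda^{-1}}\big)_+,$$
which is a nonnegative member of $\mathcal F$.

If $d\le\ln A$, then (28) gives $\Phi_h=0$ for large $C_1$. Otherwise, $\Phi_h\le n^2$ on $\mathbb B_d$ by (23) and (26). Then (27) and Fubini's theorem give
$$\mathbb E\int\Phi_h\,d\nu_h\le\frac{4dAK}\kappa\,n^2e^{-\beta^2/16}.$$
For large $C_1$, Markov's inequality yields $\int\Phi_h\,d\nu_h\le1/n$ with the required probability. In both cases, Proposition 2 gives $\mathbb E^{\pi_\theta}\Phi_h(x_h)\le1/n$ for all $\theta$ simultaneously.

*Step 2: close hypotheses.* Call $\theta$ *close* if the empirical average in (6) is at most $R^{-8}$ at every step. By Lemma 7, uniformly over $\theta$, that average differs from its $\bar{\mathbb E}$ version by $\lesssim R^{-9}$.

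Along $\pi_t$ we have $q_{\theta_{t,h}}(x_h)=V_{\theta_{t,h}}(s_h)$ and
$$V_h^{\pi_t}(s_h)\le Q_h^\star(s_h,a_h)\le V_h^\star(s_h).$$
Moreover $\bar{\mathbb E}(V_h^\star-V_h^{\pi_t})(s_h)\le\Delta$, because the left side is the average gain from switching to an optimal policy at step $h$. By (15) and (17), the average in (6) for $\theta^\circ$ is $\lesssim R^{-17/2}$. It is therefore at most $R^{-8}/4$, and $\theta^\circ$ is close.

At step $1$, the triangle inequality now proves the third bound in (13) for every close $\theta$.

*Step 3: expanding the estimator.* Fix a close $\theta$, and write $v=v_h^\theta$ and $\hat v=\hat v_h^\theta$. By the mean value theorem, $e_h^\theta(x)=g(x)\,x^\top v$, where $g(x)$ is a value of $f'$ at a point between $x^\top\theta_h$ and $x^\top\bar\theta_h$. Put
$$\tilde V_t=V_{\theta_{t,h+1}}-V_{\theta_{h+1}},\qquad\eta_t=\tilde V_t(s_{h+1})-P_h\tilde V_t(s_h,a_h).$$
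Then $\xi_h^\theta=g(x)x^\top v+(\xi_h^{\theta_t}-e_h^{\theta_t}(x))+\eta_t$, and so
$$\Lambda(\hat v-v-\zeta)=\big(\tilde{\mathbb E}[g\,\Psi_jx^\top]+n^{-2}I-\Lambda\big)v-n^{-2}v+\tilde{\mathbb E}[\Psi_j\eta_t].\tag{29}$$
We bound the three terms in the $\Lambda^{-1}$ norm. The middle term is at most $2\sqrt d/n$ by (23).

For the last term, each coordinate of $\Lambda^{-1/2}\Psi_j(x)\tilde V_t(s_{h+1})$ is $\lesssim R^3$ in absolute value. By closeness, these absolute values sum over the replay to $\lesssim R^3\cdot nR^{-8}=R^{13}$. Apply Lemma 7 uniformly over $\theta_{h+1}\in\Theta_0$, conditioning each summand on the history up to $(s_h,a_h)$. This gives
$$\|\tilde{\mathbb E}[\Psi_j\eta_t]\|_{\Lambda^{-1}}\lesssim R^8/n=R^{-10}.$$

For the first term, let $g_t(x)=f'(x^\top\theta_{t,h})$, and measure a matrix $X$ by $\|\Lambda^{-1/2}X\Lambda^{-1/2}\|$. We pass from $\tilde{\mathbb E}[g\Psi_jx^\top]$ to $\Lambda-n^{-2}I$ by three replacements.

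1. *Replace $g$ by $g_t$.* We have
$$|g-g_t|\le\frac M\kappa\Big(|q_{\theta_h}-q_{\theta_{t,h}}|+P_h|\tilde V_t|+|e_h^{\theta_t}|\Big).$$
Closeness, (17) and Lemma 7 give $\tilde{\mathbb E}|g-g_t|\lesssim R^{-8}$. By (26), the error is $\lesssim R^{-4}$.

2. *Replace $\tilde{\mathbb E}$ by $\bar{\mathbb E}$.* By (26) and Lemma 7, the error is $\lesssim R^4/\sqrt n=R^{-5}$.

3. *Replace $\bar G_j$ by $G_j$* in the identity
$$\bar{\mathbb E}[g_t\Psi_jx^\top]=\frac1N\sum_j\Lambda_j^{1/2}G_jS_j^{-1}\bar G_j\Lambda_j^{1/2}.$$
By (22), the error is $\lesssim R^{-5/2}$. By (4), the resulting matrix is $\Lambda-n^{-2}I$.

Thus (29) gives, for every close $\theta$,
$$\|\hat v-v-\zeta\|_\Lambda\lesssim R^{-2}\|v\|_\Lambda+R^{-10}.\tag{30}$$

*Step 4: conclusion.* For $\theta^\circ$, the bounds (15), (23) and (30) give $\|\hat v-\zeta\|_\Lambda\le\varepsilon/2$. By (28) and Step 2, $\theta^\circ$ is retained. Also
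$$|y^\top\hat v|\le|y^\top\zeta|+\tfrac\varepsilon2\|y\|_{\Lambda^{-1}}\le\varepsilon\|y\|_{\Lambda^{-1}}+\Phi_h(y),$$
which proves the second bound in (13).

For any retained $\theta$, the bounds (6), (28) and (30) imply $\|v\|_\Lambda\le4R^{-8}$. Substituting this into (30) gives $\|\hat v-v-\zeta\|_\Lambda\lesssim R^{-10}$, so this norm is at most $\varepsilon/2$. Therefore
$$|y^\top v|\le|y^\top\hat v|+\varepsilon\|y\|_{\Lambda^{-1}}+\Phi_h(y),$$
which is the first bound in (13). ∎

## Appendix C. Proof of Theorem 2

We use Assouad's method with a hypercube of actions, as in Zhou et al. (2021), and split the coordinates among several states. The notation is local to this appendix. Put
$$b=\min\{\lfloor\log_2A\rfloor,d-1\},\quad k=\Big\lfloor\frac{d-1}b\Big\rfloor,\quad\tau=\frac1{2H},\quad p=\sigma_0^2\tau,\quad\eta=\frac1{16}\sqrt{\frac{kp}T}.$$
Then $kb\ge d/4$. The condition on $T$ gives $\eta\le\sigma_0^2\tau^2/(5d)$, so $b\eta\le p/2$.

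**Construction.** There are states $1,\dots,k$ and an absorbing state with zero feature and zero reward. The initial state is uniform on $1,\dots,k$. The actions are the vectors $a\in\{\pm1\}^b$, with duplicates if needed. An instance is specified by vectors $z_{h,i}\in\{\pm1\}^b$. At step $h$, action $a$ in state $i$ has three possible outcomes:

- with probability $p+\eta a^\top z_{h,i}$, reward $1$ and absorption;
- with probability $\tau-p-\eta a^\top z_{h,i}$, reward $0$ and absorption;
- with probability $1-\tau$, reward $0$ and a uniform state in $1,\dots,k$.

The return is a Bernoulli variable with mean at most $3Hp/2\le\sigma_0^2$. Hence $\sigma\le\sigma_0$.

**Optimistic closure.** With $\mathbf e_i$ the standard basis of $\mathbb R^k$, let
$$\phi(i,a)=\Big(1-\frac\tau2,\ \frac\tau{2\sqrt b}\,\mathbf e_i\otimes a\Big)\in\mathbb B_d,$$
padded with zeros. Every $g\in\mathcal G_{\rm up}$ takes values in $[-1,1]$ and vanishes at the absorbing state. Thus $\mathcal T_hg$ also vanishes there, and
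$$\mathcal T_hg(i,a)=u+\eta a^\top z_{h,i}$$
for a constant $u$ with $|u|\le1-\tau+p\le1-3\tau/4$. This function equals $\phi^\top\theta$ for
$$\theta=\Big(\frac u{1-\tau/2},\ \frac{2\eta\sqrt b}\tau(z_{h,i})_{i\le k}\Big),\qquad\|\theta\|\le1-\frac\tau4+\frac{2\eta d}\tau\le1.$$

**Regret.** Draw all signs independently and uniformly. The law of the state sequence depends on neither the signs nor the actions. An episode visits state $i$ at step $h$ with probability between $1/(2k)$ and $1/k$. At such a visit, each coordinate in which the action differs from $z_{h,i}$ costs $2\eta$.

Flipping one sign of $z_{h,i}$ changes the observation law only at these visits. The Kullback–Leibler divergence per visit is at most the $\chi^2$ divergence, which is at most $16\eta^2/p$. The total divergence is therefore at most $16\eta^2T/(kp)=1/16$.

The part of an episode before such a visit has a law that does not depend on the signs, since no absorption has occurred. By Pinsker's inequality, conditionally on the visit, each coordinate of the action is wrong with probability at least $1/4$. The expected regret, averaged over the signs, is thus at least
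$$T\cdot Hkb\cdot\frac1{2k}\cdot\frac14\cdot2\eta=\frac{\sigma_0}{64}\sqrt{\frac{b\cdot kb\cdot HT}2}.$$
Since $kb\ge d/4$ and $b\ge\frac12\min\{d,\ln A\}$, the theorem follows. ∎

## Appendix D. Tail and potential inequalities

We use Freedman's (1975) inequality in the following form. Consider martingale differences bounded by $B$. The probability that, at some time, their sum exceeds $u$ while their total conditional variance is at most $V$ is at most $\exp(-u^2/(2V+2Bu))$.

**Lemma 7.** Let $X_1,\dots,X_k$ be adapted to a filtration, with $k\le T^3$, and let $\mathbb E_\tau$ condition on the past before $X_\tau$. Let $\mathcal Y$ be a fixed class of functions bounded by $B\ge1$, with a sup-norm $T^{-3}$-cover of size $\mathcal N$. Put $l=\ln(\mathcal NT/\delta')$. With probability at least $1-\delta'$, for all $Y\in\mathcal Y$ and $t\le k$,
$$\Big|\sum_{\tau\le t}\big(Y(X_\tau)-\mathbb E_\tau Y(X_\tau)\big)\Big|\le C\big(\sqrt{BSl}+Bl\big),$$
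where $S$ is the smaller of $\sum_{\tau\le t}|Y(X_\tau)|$ and $\sum_{\tau\le t}\mathbb E_\tau|Y(X_\tau)|$.

*Proof.* The total conditional variance is at most $B\sum\mathbb E_\tau|Y|$. Apply Freedman's inequality with a union bound over the cover and over dyadic upper bounds for $\sum\mathbb E_\tau|Y|$ between $B$ and $2Bk$. Passing from the cover to $\mathcal Y$ changes each sum by at most $2$. This proves the bound with $S=\sum\mathbb E_\tau|Y|$. Applied also to $|Y|$, it gives $\sum\mathbb E_\tau|Y|\le2\sum|Y|+CBl$, which proves the other case. ∎

**Lemma 8** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). Let $x_\tau\in\mathbb B_d$ and $\Sigma_t=I+\sum_{\tau<t}x_\tau x_\tau^\top$. Then $\sum_{t\le k}\|x_t\|_{\Sigma_t^{-1}}^2\le2d\ln(1+k)$. If the $x_\tau$ are predictable and the $\eta_\tau$ are martingale differences bounded by $B$, then with probability at least $1-\delta'$, for all $t$,
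$$\Big\|\sum_{\tau<t}x_\tau\eta_\tau\Big\|_{\Sigma_t^{-1}}\le B\sqrt{d\ln(1+t)+2\ln(1/\delta')}.$$

**Lemma 9.** For $x_\tau\in\mathbb B_d$, let $\Upsilon_1=I$ and $\Upsilon_{\tau+1}=\Upsilon_\tau+x_\tau x_\tau^\top/\|x_\tau\|_{\Upsilon_\tau^{-1}}$, with no update when $x_\tau=0$. Then, for all $x,z\in\mathbb R^d$,
$$\sum_{\tau\le k}\|x_\tau\|_{\Upsilon_\tau^{-1}}\le4d\ln(k+1),\qquad|x^\top z|\le\|x\|_{\Upsilon_t^{-1}}\Big(\|z\|+\sum_{\tau<t}|x_\tau^\top z|\Big).$$

*Proof.* Each update has norm at most $\|\Upsilon_\tau\|^{1/2}$, so $\|\Upsilon_\tau\|\le\tau^2$. Each update multiplies the determinant by $1+\|x_\tau\|_{\Upsilon_\tau^{-1}}\in[1,2]$. Taking logarithms gives the first bound.

For $\tau<t$ we have $|x_\tau^\top z|\le\|x_\tau\|_{\Upsilon_\tau^{-1}}\|z\|_{\Upsilon_t}$. Hence
$$\|z\|_{\Upsilon_t}^2\le\|z\|^2+\|z\|_{\Upsilon_t}\sum_{\tau<t}|x_\tau^\top z|.$$
Divide by $\|z\|_{\Upsilon_t}\ge\|z\|$ and apply Cauchy–Schwarz. ∎

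## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- A. Agarwal, Y. Jin, T. Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*. arXiv:2212.06069.
- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- B. Awerbuch, R. Kleinberg (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*.
- M. G. Azar, I. Osband, R. Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- P. Boudart, P. Gaillard, A. Rudi (2026). Minimax optimal variance-aware regret bounds for multinomial logistic MDPs. arXiv:2605.19768.
- W. Chu, L. Li, L. Reyzin, R. Schapire (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- M. B. Cohen, R. Peng (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
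- C. Fan (2026). Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768.
- L. Faury, M. Abeille, C. Calauzènes, O. Fercoq (2020). Improved optimistic algorithms for logistic bandits. *ICML*.
- D. A. Freedman (1975). On tail probabilities for martingales. *Annals of Probability*.
- N. Golowich, A. Moitra (2024). The role of inherent Bellman error in offline reinforcement learning with linear function approximation. *Reinforcement Learning Conference*.
- L. P. Hansen (1982). Large sample properties of generalized method of moments estimators. *Econometrica*.
- J. He, H. Zhao, D. Zhou, Q. Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- C. Jin, Q. Liu, S. Miryoosefi (2021). Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*.
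- K.-S. Jun, L. Jain, B. Mason, H. Nassif (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.
- L. Li, Y. Lu, D. Zhou (2017). Provably optimal algorithms for generalized linear contextual bandits. *ICML*. arXiv:1703.00048.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin (2022). When is partially observable reinforcement learning not scary? *COLT*.
- D. Russo, B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- R. Schneider (2014). *Convex Bodies: The Brunn–Minkowski Theory*, second edition. Cambridge University Press.
- A. Wagenmaker, K. Jamieson (2022). Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. *NeurIPS*.
- Y. Wang, R. Wang, S. S. Du, A. Krishnamurthy (2019). Optimism in reinforcement learning with generalized linear function approximation. arXiv:1912.04136.
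- T. Xie, D. J. Foster, Y. Bai, N. Jiang, S. M. Kakade (2023). The role of coverage in online reinforcement learning. *ICLR*.
- A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill (2020). Learning near optimal policies with low inherent Bellman error. *ICML*.
- Q. Zhao, Q. Di, J. He, H. Zhao, K. Ji, Q. Gu (2026). Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596.
- D. Zhou, Q. Gu, C. Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.
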